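# Few Two-Marginal Plans Suffice for Approximating Optimal Transport and Wasserstein Barycenters with All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-marginal optimal transport (MOT) and Wasserstein barycenters of $N$ discrete measures can be approximated by gluing optimal two-marginal plans. Which plans are needed depends on the barycentric weights, and as the weights vary, all $N(N-1)/2$ of them occur. We ask how many plans have to be stored if every later problem is to be answered by gluing alone. We show that for each $k\ge2$, there are $O(k^2N^{1+1/k}\log N)$ optimal plans from which any two of the measures can be coupled at no more than $2k$ times their optimal squared Euclidean cost. Graph spanners and the triangle inequality only give the factor $(2k-1)^2$. For all weights simultaneously, the same plans yield barycenters with relative error $2k+O(\sqrt k)$ and MOT plans with relative error $4k$. None of these bounds depends on the dimension or the support sizes. For pairs, the number of plans is optimal up to a factor $O(\log N)$ if $k\in\{2,3,5\}$, and for every fixed $k$ under the girth conjecture of Erdős. The main tool is an inequality for the cost of plans glued along closed walks.

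## 1 Introduction

Wasserstein barycenters [AC11] are the standard way of interpolating between several probability measures. They correspond to solutions of a multi-marginal optimal transport problem (MOT) and are NP-hard to compute [AB22]. For one given weight vector, there are $2$-approximations [Bo20] and approximation schemes [WX25] based on linear programming.

A particularly simple method is the reference algorithm of von Lindheim [vL22], see also [vL23]. It draws a reference measure according to the weights, computes optimal plans to the other $N-1$ measures and glues them. The expected relative error is at most $2$, and the expensive part is the two-marginal solver. In applications, the same measures are often interpolated with many different weights. For this reason, [vL22, Sec. 4.2] experiments with reusing a plan after the weights have changed, without a guarantee. Storing the optimal plans of all pairs restores the guarantee, but there are quadratically many. This leads to our question:

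*How many optimal two-marginal plans must be stored so that, for every weight vector, a good solution can be obtained by gluing alone?*

The theory of spanners gives a first answer. Every metric on $N$ points is approximated within a factor $2k-1$ by the path metric of a graph with $O(N^{1+1/k})$ edges [ADDJS93]. Gluing along these paths increases the *squared* cost by at most $(2k-1)^2$, and for an arbitrary spanner this loss does occur. We are not aware of a better general bound. Spanners with stretch $O(\sqrt k)$ exist in Euclidean space [HIS13], but Wasserstein space does not even embed coarsely into a Hilbert space [ANN18]. Other related work saves distance evaluations in doubling spaces [KeN19], or uses spanners of the ground space to approximate a single transport problem [APSZ26].

We show that suitably chosen plans avoid the squaring. The results are as follows, where the last column holds for $k\in\{2,3,5\}$, and for all $k$ under the girth conjecture [Er64].

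| Problem | Factor achieved with $O(k^2N^{1+1/k}\log N)$ plans | Impossible with $o(N^{1+1/k})$ plans |
|---|---|---|
| Transport, every pair | $2k$ | any factor $<2k+1$ |
| Barycenter, all weights | $2k+\sqrt{2k}+\frac12$ | any factor $<2k+1$ |
| MOT, all weights | $4k$ | any factor $<2k+1$ |

For instance, the factors $4$, $6$ and $10$ for pairs require exactly $N^{3/2}$, $N^{4/3}$ and $N^{6/5}$ plans, up to a factor $O(\log N)$. The spanner argument needs $N^2$, $N^2$ and $N^{3/2}$.

The closest relative of our method is Ball's Markov type inequality [Ba92]. It says that the mean squared displacement of a stationary reversible random walk grows at most linearly, and it holds in Wasserstein space [Oh09, Zo18]. To replace a missing plan, however, the walk has to end next to its starting point. This event can have polynomially small probability, so that Markov type gives no useful bound on it. Our main step is a version for closed walks which loses only an additive $\frac12$.

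Section 2 reduces the problem for all weights to the problem for all pairs. In Section 3, we prove the closed-walk inequality, derive two algorithms for selecting the plans and establish lower bounds. Section 4 discusses what remains open. Two proofs are deferred to the appendix.

## 2 Relation of Glued Plans and MOT Problem

Let $\mu^1,\dots,\mu^N$, $N\geq 2$, be finitely supported probability measures on $\mathbb R^d$. We write $\Pi(\cdot)$ for the set of plans with given marginals, $c(x,y)=\|x-y\|^2$ and $\mathcal W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle$. For a probability vector $\lambda\in[0,1]^N$, set $M_\lambda(x_1,\dots,x_N)=\sum_i\lambda_ix_i$ and
$$
\Phi_\lambda(\pi)=\int\sum_{s<t}\lambda_s\lambda_t\|x_s-x_t\|^2\,d\pi,\qquad
\Psi_\lambda(\nu)=\sum_{i=1}^N\lambda_i\mathcal W_2^2(\mu^i,\nu).
$$
The MOT problem is to minimize $\Phi_\lambda$ over $\Pi(\mu^1,\dots,\mu^N)$, and a barycenter $\hat\nu$ is a minimizer of $\Psi_\lambda$. Both problems have the same value, which we call $\mathrm{OPT}_\lambda$.

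We use the following facts from [vL22, Sec. 2], which extend to vanishing weights by omitting the corresponding measures. For every plan $\pi$, every index $r$ and every discrete $\nu$,
$$
\Psi_\lambda((M_\lambda)_\#\pi)\le\Phi_\lambda(\pi)=\int\Big(\sum_i\lambda_i\|x_i-x_r\|^2-\|M_\lambda(x)-x_r\|^2\Big)d\pi,\tag{2.1}
$$
$$
\sum_{s<t}\lambda_s\lambda_t\mathcal W_2^2(\mu^s,\mu^t)\le \mathrm{OPT}_\lambda,\tag{2.2}
$$
$$
\Psi_\lambda(\nu)\le \mathrm{OPT}_\lambda+\mathcal W_2^2(\nu,\hat\nu).\tag{2.3}
$$

A *graph of plans* is a finite simple graph with a finitely supported probability measure $\mu^v$ at each vertex and a plan $\pi^{uv}\in\Pi(\mu^u,\mu^v)$ on each edge, where $\pi^{vu}$ is the transpose of $\pi^{uv}$. We put $c_{uv}=\langle c,\pi^{uv}\rangle$.

For a walk $\omega=(v_0,\dots,v_l)$, let $X_0,\dots,X_l$ be the Markov chain in which $(X_{j-1},X_j)$ has law $\pi^{v_{j-1}v_j}$. The *plan glued along $\omega$* is the law of $(X_0,X_l)$. Its cost is
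$$
c(\omega)=\mathbb E\|X_l-X_0\|^2 .
$$

**Definition 2.1.** Fix an optimal plan for each pair of input measures. A *library* is a graph $H$ on $\{1,\dots,N\}$ whose edges carry these plans. Its size is its number of edges. It *serves* the pair $\{u,v\}$ *with factor* $\rho\ge1$ if some walk $\omega$ from $u$ to $v$ in $H$ satisfies $c(\omega)\le\rho\,\mathcal W_2^2(\mu^u,\mu^v)$.

Suppose that $H$ serves all pairs with factor $\rho$. For each $r$, take the corresponding glued plans from $\mu^r$ to the other measures and join them in any way along their common marginal $\mu^r$. This gives $\tilde\pi^r\in\Pi(\mu^1,\dots,\mu^N)$. In other words, we run the reference algorithm with glued plans in place of optimal ones. The plans $\tilde\pi^r$ do not depend on $\lambda$.

The next proposition shows that passing from pairs to general weights costs a factor of at most $2$ for MOT, and only a lower-order term for the barycenter.

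**Proposition 2.2.** *For every $\lambda$, the plans $\tilde\pi^r$ and the measures $\tilde\nu^r=(M_\lambda)_\#\tilde\pi^r$ satisfy*
$$
\sum_r\lambda_r\Phi_\lambda(\tilde\pi^r)\le2\rho\,\mathrm{OPT}_\lambda,\qquad
\sum_r\lambda_r\Psi_\lambda(\tilde\nu^r)\le\Big(\rho+\tfrac12+\sqrt{\rho-\tfrac34}\Big)\mathrm{OPT}_\lambda .
$$

*Proof.* Define $g_r,g\ge0$ by $g_r^2=\int\|M_\lambda(x)-x_r\|^2d\tilde\pi^r$ and $g^2=\sum_r\lambda_rg_r^2$. By (2.1) and (2.2),
$$
\sum_r\lambda_r\Psi_\lambda(\tilde\nu^r)\le\sum_r\lambda_r\Phi_\lambda(\tilde\pi^r)
\le\rho\sum_{r,i}\lambda_r\lambda_i\mathcal W_2^2(\mu^r,\mu^i)-g^2\le2\rho\,\mathrm{OPT}_\lambda-g^2.\tag{2.4}
$$
This proves the first claim, and also the second if $\mathrm{OPT}_\lambda=0$.

Otherwise, rescale so that $\mathrm{OPT}_\lambda=1$. We have $\mathcal W_2(\tilde\nu^r,\hat\nu)\le g_r+\mathcal W_2(\mu^r,\hat\nu)$ and $\sum_r\lambda_r\mathcal W_2^2(\mu^r,\hat\nu)=1$. Thus, (2.3) and Minkowski's inequality give
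$$
\sum_r\lambda_r\Psi_\lambda(\tilde\nu^r)\le1+(g+1)^2 .
$$
This bound increases with $g$, while the bound (2.4) decreases. They agree at $g=\sqrt{\rho-3/4}-1/2$, where their value is $\rho+1+g$. ∎

The bounds therefore hold in expectation if $r$ is drawn with probability $\lambda_r$. Since $\Phi_\lambda$ is linear and $\Psi_\lambda$ is convex, they also hold for the mixture $\sum_r\lambda_r\tilde\pi^r$.

For uniform measures on $n$ points, the stored plans can be taken to be permutations, and gluing along $l$ edges takes $O(ln)$ operations. In general, a glued plan may be dense. Cancelling cycles in its support makes it sparse without increasing its cost.

An example in the spirit of the periodic constructions in [vL22] shows why an arbitrary spanner is not enough.

**Example 2.3.** Let $k\ge2$ and $\vartheta=\pi/(kM)$. For $j=1,\dots,2k$, let $\mu^j$ be uniform on the vertices of a regular $M$-gon rotated by $j\vartheta$. The optimal plan from $\mu^j$ to $\mu^{j+1}$ is the rotation by $\vartheta$, and the one from $\mu^1$ to $\mu^{2k}$ is the rotation by $-\vartheta$. The path $1,2,\dots,2k$ is a spanner with stretch $2k-1$. Gluing along it gives the rotation by $(2k-1)\vartheta$, whose relative cost tends to $(2k-1)^2$ as $M\to\infty$.

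## 3 Algorithms for Library Construction

In Sections 3.1–3.3, we fix an integer $k\ge2$ and a factor $\rho>2k-\frac12$, and we set
$$
p=2k-1,\qquad \varepsilon=1-\frac{2k-1/2}{\rho},\qquad m_0=\frac{200\,k}{\varepsilon}\,N^{1+1/k}.\tag{3.1}
$$
For $\rho=2k$, this means $m_0=800k^2N^{1+1/k}$. Both algorithms rest on the fact that among any $m_0$ plans, one can be replaced by gluing others.

### 3.1 Redundant Plans

A *weight matrix* of a graph is a symmetric nonnegative matrix $A$, indexed by the vertices, that vanishes outside the edges. For a walk, let $A(\omega)=\prod_jA_{v_{j-1}v_j}$. If $\Omega_l(u,v)$ denotes the set of walks of length $l$ from $u$ to $v$, then $(A^l)_{uv}=\sum_{\omega\in\Omega_l(u,v)}A(\omega)$.

The first lemma compares one edge of a closed walk of length $2k$ with the plan glued along the remaining $2k-1$ edges. As in [Ba92], the proof passes to eigenvalues. Here two spectra interact, one of the graph and one of the plans.

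**Lemma 3.1.** *For every graph of plans and every weight matrix $A$,*
$$
\sum_{u,v}A_{uv}\sum_{\omega\in\Omega_p(u,v)}A(\omega)\,c(\omega)\;\le\;\Big(2k-\frac12\Big)\sum_{u,v}A_{uv}(A^p)_{uv}\,c_{uv}.
$$

*Proof.* For $l\in\{1,p\}$, set
$$
C_l=\sum_{u,v}(A^{2k-l})_{uv}\sum_{\omega\in\Omega_l(u,v)}A(\omega)c(\omega).
$$
We have to show that $C_p\le(p+\frac12)C_1$.

*Spectral form.* Let $V$ be the vertex set, $\mathcal H_v=L^2(\mu^v;\mathbb R^d)$ and $\mathcal H=\bigoplus_v\mathcal H_v$. For an edge $uv$, define the conditional expectation
$$
T_{uv}\colon\mathcal H_v\to\mathcal H_u,\qquad (T_{uv}f)(x)=\sum_y\frac{\pi^{uv}(x,y)}{\mu^u(x)}f(y).
$$
Since $T_{uv}^*=T_{vu}$, the block operator $L=(A_{uv}T_{uv})_{u,v}$ is self-adjoint on $\mathcal H$. Let $\iota_v\in\mathcal H_v$ be the function $x\mapsto x$, and define $J\colon\mathbb R^V\to\mathcal H$ by $Je_v=\iota_v$. By the Markov property, every $\omega\in\Omega_l(u,v)$ satisfies
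$$
c(\omega)=\|\iota_u\|^2+\|\iota_v\|^2-2\langle\iota_u,T_{v_0v_1}\cdots T_{v_{l-1}v_l}\iota_v\rangle .
$$
The matrix $J^*J$ is diagonal with entries $\|\iota_v\|^2$. Summing over the walks therefore gives
$$
C_l=2\operatorname{tr}(J^*JA^{2k})-2\operatorname{tr}(J^*L^lJA^{2k-l}).
$$
Choose orthonormal eigenbases with $Lh_i=\alpha_ih_i$ and $Af_j=\beta_jf_j$, and put $\theta_{ij}=\langle h_i,Jf_j\rangle^2\geq 0$. Then
$$
C_l=2\sum_{i,j}\theta_{ij}\big(\beta_j^{2k}-\alpha_i^l\beta_j^{2k-l}\big).\tag{3.2}
$$

*A scalar inequality.* For all real $\alpha,\beta$, we claim that
$$
\alpha^p\beta-p\,\alpha\beta^p+(p-1)\beta^{p+1}+\tfrac14\alpha^{p-1}(\alpha-\beta)^2\ge0.\tag{3.3}
$$
The left side is homogeneous of even degree $p+1$, and the case $\alpha=0$ is clear. We may thus take $\alpha=1$, where it equals
$$
\tfrac14(1+\beta)^2-p\beta^p+(p-1)\beta^{p+1}.
$$
For $\beta\le0$, all three terms are nonnegative because $p$ is odd. For $\beta>0$, we use $\frac14(1+\beta)^2\ge\beta$ and the arithmetic-geometric mean inequality $\beta+(p-1)\beta^{p+1}\ge p\beta^p$. This proves (3.3).

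Combining (3.2) and (3.3), we obtain, with the Hilbert–Schmidt norm,
$$
C_p-pC_1\le\frac12\sum_{i,j}\theta_{ij}\,\alpha_i^{2k-2}(\alpha_i-\beta_j)^2=\frac12\big\|L^{k-1}(LJ-JA)\big\|_{\mathrm{HS}}^2.\tag{3.4}
$$

*The remainder.* The $\mathcal H_u$-component of $(LJ-JA)e_v$ is $A_{uv}(T_{uv}\iota_v-\iota_u)$. Hence, the $\mathcal H_r$-component of $L^{k-1}(LJ-JA)e_v$ is
$$
\sum_{\omega\in\Omega_k(r,v)}A(\omega)\,\mathbb E_\omega[X_k-X_{k-1}\mid X_0=\cdot\,],
$$
where $\mathbb E_\omega$ refers to the Markov chain of $\omega$. By the inequalities of Cauchy–Schwarz and Jensen, its squared norm is at most
$$
(A^k)_{rv}\sum_{\omega\in\Omega_k(r,v)}A(\omega)\,c_{v_{k-1}v}=(A^k)_{rv}\sum_u(A^{k-1})_{ru}A_{uv}c_{uv}.
$$
Summing over $r$ and $v$ gives $\sum_{u,v}(A^p)_{uv}A_{uv}c_{uv}=C_1$. So the right side of (3.4) is at most $C_1/2$. ∎

Lemma 3.1 also counts walks that use the very edge we want to replace. Since the costs $c_{uv}$ may differ by arbitrary factors, such walks have to be rare for *each* edge, not only on average. This can be arranged by the choice of $A$.

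**Lemma 3.2.** *Let $D\ge192kN^{1/k}/\varepsilon$ be an integer. Every graph with at most $2N$ vertices, exactly $ND$ edges and maximum degree at most $2D$ has a weight matrix $A\ne0$ with the following property. Whenever $A_{uv}>0$, we have $(A^p)_{uv}>0$, and the walks in $\Omega_p(u,v)$ that traverse the edge $uv$ have total weight at most $\varepsilon(A^p)_{uv}$.*

We prove this in Appendix A.1. Together, the two lemmas give the central result, in which the plans need not be optimal.

**Theorem 3.3.** *Every graph of plans with $N$ vertices and at least $m_0$ edges contains an edge $uv$ and a walk $\omega$ of length $2k-1$ from $u$ to $v$ that avoids this edge and satisfies $c(\omega)\le\rho\,c_{uv}$.*

*Proof.* Let $D=\lceil192kN^{1/k}/\varepsilon\rceil$. Since $ND\le m_0$, we may keep exactly $ND$ edges. Replace each vertex $v$ by $\lceil\deg(v)/(2D)\rceil$ copies carrying the measure $\mu^v$, and distribute its edges so that each copy receives at most $2D$. The new graph has at most $2N$ vertices. Its edges correspond bijectively to the kept ones, and each of its walks projects to a walk with the same glued plan. So it suffices to treat the new graph.

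Take $A$ from Lemma 3.2 and suppose that the claim is false. If $A_{uv}>0$, the walks in $\Omega_p(u,v)$ that avoid $uv$ have total weight at least $(1-\varepsilon)(A^p)_{uv}>0$, and each costs more than $\rho c_{uv}$. Therefore,
$$
\sum_{\omega\in\Omega_p(u,v)}A(\omega)c(\omega)>(1-\varepsilon)\rho\,(A^p)_{uv}c_{uv}=\Big(2k-\frac12\Big)(A^p)_{uv}c_{uv}.
$$
Multiplying by $A_{uv}$ and summing contradicts Lemma 3.1. ∎

### 3.2 Algorithm 1 – Sampling Algorithm

We cannot simply delete redundant plans one after another, because a deleted plan may have been used to replace an earlier one. Instead, we use the leave-one-out argument known from randomized geometric optimization [Cl95, GW01]. In this and the next subsection, "served" means served with factor $\rho$ by a walk of length at most $2k-1$.

> **Algorithm 1.** *Input:* a probability distribution $q$ on the pairs and $m\in\mathbb N$.
> 1. Draw $m$ independent pairs from $q$.
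> 2. Compute their optimal plans and return the resulting library.

**Theorem 3.4.** *The expected $q$-measure of the pairs not served by the output of Algorithm 1 is at most $m_0/(m+1)$.*

*Proof.* Draw $m+1$ independent pairs. Call an index exceptional if its pair is not served by the library formed by the other $m$ draws. A pair that is drawn twice is not exceptional. Hence, the exceptional pairs are distinct, and they form a graph in which no edge is served by the remaining edges. By Theorem 3.3, there are fewer than $m_0$ of them. By symmetry, the last index is exceptional with probability at most $m_0/(m+1)$. ∎

In particular, solving $O(k^2N^{1+1/k}/\delta)$ uniformly random two-marginal problems yields plans with factor $2k$ for all but an expected fraction $\delta$ of the pairs. These problems are selected without looking at the measures.

### 3.3 Algorithm 2 – Halving Algorithm

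To serve every pair, we repeat the sampling on the pairs that are left.

> **Algorithm 2.** *Input:* the measures $\mu^1,\dots,\mu^N$.
> 1. Let $H$ have no edges, and let $R$ be the set of all pairs.
> 2. While $R\neq\emptyset$: run Algorithm 1 with $m=\lceil2m_0\rceil$ and the uniform distribution on $R$, add its output to $H$, and remove from $R$ all pairs served by $H$.
> 3. Return $H$ and a serving walk for each pair.

**Theorem 3.5.** *Algorithm 2 returns a library that serves all pairs. With probability at least $\frac12$, its size is at most $\lceil2m_0\rceil\lceil2\log_2N\rceil$.*

*Proof.* Each round removes at least the sampled pairs, so the algorithm terminates. By Theorem 3.4, each round at least halves the expected size of $R$. After $\lceil2\log_2N\rceil$ rounds, this expectation is at most $\frac12$, and Markov's inequality gives the claim. ∎

Choosing $\rho=2k$ and applying Proposition 2.2, we obtain the upper bounds announced in the introduction.

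**Corollary 3.6.** *For any $N$ discrete measures and any $k\ge2$, there is a library of $O(k^2N^{1+1/k}\log N)$ optimal plans, with an absolute implied constant, that has the following properties.*

1. *Any two measures $\mu^u,\mu^v$ can be coupled at cost at most $2k\,\mathcal W_2^2(\mu^u,\mu^v)$ by gluing at most $2k-1$ stored plans.*
2. *For every $\lambda$, if $r$ is drawn with probability $\lambda_r$, then*
$$
\mathbb E\,\Phi_\lambda(\tilde\pi^r)\le4k\,\mathrm{OPT}_\lambda,\qquad
\mathbb E\,\Psi_\lambda(\tilde\nu^r)\le\Big(2k+\sqrt{2k}+\frac12\Big)\mathrm{OPT}_\lambda .
$$

At the sparse end, taking $k=\lceil\log_2N\rceil$ and $\rho=4k$ in Theorem 3.5 gives relative error $O(\log N)$ for all three problems with $O(N\log^2N)$ plans.

For fixed $k$, Algorithm 2 runs in polynomial time by enumerating the walks. Unlike Algorithm 1, it needs the pairwise distances in order to update $R$. Estimates with $\mathcal W_2^2(\mu^u,\mu^v)\le d_{uv}\le\kappa\mathcal W_2^2(\mu^u,\mu^v)$ are enough. The test $c(\omega)\le\rho d_{uv}$ removes at least the served pairs, so the size bound is unchanged and the factor becomes $\kappa\rho$. The exact solver is then called only for the stored pairs.

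### 3.4 Optimality

Our lower bounds allow much more than gluing along short walks. Call $x\in\operatorname{supp}\mu^u$ and $y\in\operatorname{supp}\mu^v$ *linked by $H$* if there are a walk $(v_0,\dots,v_l)$ from $u$ to $v$ in $H$ and points $x=x_0,\dots,x_l=y$ with $(x_{j-1},x_j)\in\operatorname{supp}\pi^{v_{j-1}v_j}$ for all $j$. A two- or multi-marginal plan is *$H$-based* if the entries of each tuple in its support are pairwise linked. This includes walks of any length, non-Markovian gluing, mixtures and reoptimization of the masses.

Let $\gamma_k(N)$ be the largest number of edges of a graph with $N$ vertices and no cycle of length at most $2k+1$.

**Theorem 3.7.** *Let $k\ge1$ and $1\le\rho<2k+1$. There are $N$ discrete measures such that every library $H$ of size less than $\gamma_k(N)/(2k)$ has a pair $\{u,v\}$ with the following properties, where $\lambda_u=\lambda_v=\frac12$.*

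1. *Every $H$-based plan in $\Pi(\mu^u,\mu^v)$ costs more than $\rho\,\mathcal W_2^2(\mu^u,\mu^v)$. Hence, $\Phi_\lambda(\pi)>\rho\,\mathrm{OPT}_\lambda$ for every $H$-based multi-marginal plan $\pi$.*
2. *Every such $\pi$ also satisfies $\Psi_\lambda((M_\lambda)_\#\pi)>\rho\,\mathrm{OPT}_\lambda$.*

*For the first property alone, the measures can be chosen in $\mathbb R^3$.*

The use of graphs with large girth is standard for spanners [ADDJS93]. We realize them by uniform measures on cosets of a binary code, a device from [KhN06].

*Proof.* Let $G=(V,E)$ be a connected graph with edge lengths $\ell_e>0$, and fix $o\in V$. For $F\subseteq E$, let $\ell(F)=\sum_{e\in F}\ell_e$, and let $x_F\in\mathbb R^E$ have entries $\sqrt{\ell_e}$ for $e\in F$ and $0$ otherwise. Let $\mu^v$ be uniform on those $x_F$ for which the set of odd-degree vertices of $F$ is $\{o\}\triangle\{v\}$.

If $x_F$ and $x_{F'}$ are atoms of $\mu^u$ and $\mu^v$, $u\ne v$, then exactly $u$ and $v$ have odd degree in $F\triangle F'$. So this set contains a $u$–$v$ path, and $\|x_F-x_{F'}\|^2=\ell(F\triangle F')$. If the shortest path $P_{uv}$ is unique, it follows that the bijection $F\mapsto F\triangle P_{uv}$ gives the unique optimal plan.

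Now let $G$ attain $\gamma_k(N)$. Any two vertices are joined by a path with at most $2k$ edges, since otherwise we could add an edge. Choose $0<\eta<1/(2k)$ with $(1+\eta)\rho<2k+1$, and choose lengths $\ell_e\in[1,1+\eta]$ with distinct subset sums. Then each $P_{st}$ is unique and has at most $2k$ edges.

If $H$ has fewer than $\gamma_k(N)/(2k)$ edges, some edge $e=uv$ of $G$ lies on none of the paths $P_{st}$ with $st\in H$. No stored plan changes the coordinate $e$. Thus, for linked atoms of $\mu^u$ and $\mu^v$, the set $F\triangle F'$ contains a $u$–$v$ path avoiding $e$. By the girth assumption, this path has at least $2k+1$ edges. Since $\mathcal W_2^2(\mu^u,\mu^v)=4\,\mathrm{OPT}_\lambda\le1+\eta$, the first property follows.

The midpoint of two such atoms has at least $2k+1$ coordinates of the form $\frac12\sqrt{\ell_f}$. Its squared distance to every atom of every input measure is therefore at least $(2k+1)/4$. This proves the second property. The construction in $\mathbb R^3$ is given in Appendix A.2. ∎

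It is known that $\gamma_k(N)=\Theta(N^{1+1/k})$ for $k\in\{1,2,3,5\}$. The examples are complete bipartite graphs, incidence graphs of projective planes and the graphs of [Be66]. The girth conjecture asserts the same for all $k$. For every fixed $k\geq 2$, we have $\gamma_k(N)=\Omega(N^{1+2/(3k)})$ by [LUW95]. Theorems 3.5 and 3.7 now give the following.

**Corollary 3.8.** *Let $S(N,\rho)$ be the least number such that any $N$ discrete measures have a library of at most this size that serves all pairs with factor $\rho$. Then $S(N,\rho)=\Theta(N^2)$ for $1\le\rho<3$. For $k\in\{2,3,5\}$ and fixed $\rho\in(2k-\frac12,2k+1)$,*
$$
\Omega(N^{1+1/k})\le S(N,\rho)\le O(N^{1+1/k}\log N).
$$
*Under the girth conjecture, this holds for every $k\ge2$. Unconditionally, $S(N,\rho)=N^{1+\Theta(1/\rho)}$ for fixed $\rho$ and large $N$.*

Finally, even the complete library cannot improve asymptotically on the factor $2$ for MOT.

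**Example 3.9.** Apply the coset construction to the complete graph on $\{1,\dots,N\}$ with lengths $2-\eta$, for a small $\eta>0$, together with a further vertex $z$ joined to all others by edges of length $1$. Take $\mu^1,\dots,\mu^N$ as inputs and $\lambda\equiv1/N$. Gluing through $\mu^z$ gives $N^2\,\mathrm{OPT}_\lambda\le N(N-1)$.

No optimal plan between inputs changes a coordinate belonging to an edge at $z$. So in a linked tuple, each $F_s\triangle F_t$ consists of edges of length $2-\eta$. The pairs with $F_s\triangle F_t=\{st\}$ form a forest, because these differences cancel around a cycle. All other pairs differ in at least two edges. Hence, $N^2\Phi_\lambda(\pi)\ge(2-\eta)(N-1)^2$ for every $H$-based plan, and the relative error is at least $(2-\eta)(1-1/N)$.

## 4 Discussion

When plans are glued, the squared Wasserstein distance obeys almost the same trade-off between size and accuracy as a metric, although it violates the triangle inequality. Consequently, a subquadratic library gives constant-factor barycenters and MOT plans for all weights at once. The constants in (3.1) are large, so these results are asymptotic, and we have not tested the algorithms numerically.

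Some gaps remain. For pairs, we do not know whether the logarithm is needed, and we have not determined the exponent for $2k-1\le\rho\le2k-\frac12$, $k\geq 2$. This window comes from the remainder in (3.4). Under the girth conjecture, our barycenter factor has the right leading term $2k$, whereas the upper and lower bounds for MOT differ by a factor of about $2$. Finally, the planar case is open. On the line, $N-1$ plans give exact solutions for all weights by [vL22, Sec. 3.3], while the lower bound for pairs and MOT already holds in $\mathbb R^3$.

## A Proofs

### A.1 Redundant Plans – Choice of the Weight Matrix

We prove Lemma 3.2. Bounding degenerate closed walks by spectral moment inequalities is a familiar technique, see [Ja23]. To obtain a bound for each edge, we first balance the entries of $A^p$ by a convex minimization.

*Proof.* Let $E$ be the edge set, and put $b=(16k/\varepsilon)^kD^{k-1}$. Identify $a\in[0,1]^E$ with the corresponding weight matrix $A$, and define
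$$
f(a)=\frac1{4k}\operatorname{tr}(A^{2k})-2b\sum_{e\in E}a_e .
$$
This function is convex, since $\operatorname{tr}(A^{2k})$ is a power of a Schatten norm. For $e=uv$, we have $\partial_ef(a)=(A^p)_{uv}-2b$. For $E'\subseteq E$, let
$$
\varphi(E')=b|E'|+\min\{f(a):a\in[0,1]^E,\ a_e=0\text{ for }e\notin E'\}.
$$

*Step 1: $\varphi(E)>0$.* Let $a\in[0,1]^E$ and $s=\sum_ea_e\le ND$. If $s<ND/2$, then $bND+f(a)>0$. Otherwise, testing with the constant vector shows that $A$ has an eigenvalue of at least $2s/(2N)\ge D/2$. Thus,
$$
bND+f(a)\ge\frac{(D/2)^{2k}}{4k}-N\Big(\frac{16kD}{\varepsilon}\Big)^k .
$$
The right side is positive if $D>(4kN)^{1/k}\cdot64k/\varepsilon$. This holds because $(4k)^{1/k}<3$ for $k\ge2$.

*Step 2: balancing.* Let $E'$ maximize $\varphi$. It is nonempty, since $\varphi(\emptyset)=0$. Let $a$ attain the minimum in $\varphi(E')$. We claim that
$$
(A^p)_{uv}\le2b\ \text{ if }A_{uv}>0,\qquad (A^p)_{uv}\ge b\ \text{ if }uv\in E'.\tag{A.1}
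$$
The first inequality is the optimality condition $\partial_ef(a)\le0$ for $a_e>0$.

For the second, let $e=uv\in E'$. We may assume $\partial_ef(a)<0$, which forces $a_e=1$. Let $a'$ be feasible for $E'\setminus\{e\}$. By the optimality conditions on a box, $\partial_{e'}f(a)(a'_{e'}-a_{e'})\ge0$ for each $e'\in E'$. Keeping only the term $e'=e$, convexity gives $f(a')\ge f(a)-\partial_ef(a)$. Consequently,
$$
\varphi(E')\ge\varphi(E'\setminus\{e\})\ge\varphi(E')-b-\partial_ef(a).
$$
So $\partial_ef(a)\ge-b$, which proves (A.1). In particular, $A\neq0$.

*Step 3: walks through their own edge.* By (A.1) and the degree bound, every vertex $x$ satisfies
$$
(A^{2k})_{xx}=\sum_yA_{xy}(A^p)_{yx}\le4bD.
$$
Write $|A|=(A^2)^{1/2}$. For $0\le j\le2k$, the spectral theorem and the inequalities of Cauchy–Schwarz and Jensen give
$$
(A^j)_{xy}\le\sqrt{(|A|^j)_{xx}(|A|^j)_{yy}}\le(4bD)^{j/(2k)} .
$$
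A walk of length $p$ can traverse $uv$ at one of $p$ positions and in one of two directions. This step has weight at most $1$, and the two remaining parts have total length $2k-2$. For $A_{uv}>0$, the total weight of such walks from $u$ to $v$ is therefore at most
$$
2p\,(4bD)^{1-1/k}\le16k\,(bD)^{1-1/k}=\varepsilon b\le\varepsilon(A^p)_{uv}. \qquad∎
$$

### A.2 Lower Bound – Dimension Three

We prove the last statement of Theorem 3.7. The measures consist of a fine background along curves and one additional atom, following the idea of [ANN18, Sec. 2]. In addition to the distances, we have to track which atoms the optimal plans move.

*Proof.* Take the extremal graph $G$, the number $\eta$ and the lengths $\ell_e$ as in Section 3.4. Place the vertices in general position in $\mathbb R^3$, so that the straight segments representing the edges meet only at common endpoints. For a large $M$, divide the segment $e$, of Euclidean length $L_e$, into $M_e=\lceil ML_e^2/\ell_e\rceil$ equal pieces. Let $Y$ be the set of all division points, including the vertices, and set
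$$
\mu^v=\frac1{|Y|+1}\Big(\delta_v+\sum_{y\in Y}\delta_y\Big).
$$

A *chain* is a sequence of distinct points $y_0,\dots,y_n$ of $Y$. Its *energy* is $M\sum_j\|y_j-y_{j-1}\|^2$. After multiplication by $|Y|+1$, the off-diagonal part of a plan in $\Pi(\mu^s,\mu^t)$ is a unit flow from $s$ to $t$. It decomposes into a convex combination of chains from $s$ to $t$, plus cycles. Hence, $M(|Y|+1)$ times the cost of the plan is at least the average energy of these chains, with strict inequality if cycles occur.

Conversely, every chain from $s$ to $t$ defines a plan, by moving mass $1/(|Y|+1)$ along each step. So optimal plans move mass only along chains of minimal energy. The chain through all division points of $P_{st}$ has energy at most $\ell(P_{st})<2k+1$.

Consider any chain from $s$ to $t$ with energy at most $2k+1$. Its steps have length at most $\sqrt{(2k+1)/M}$. Thus, there is $\tau_M\to0$, independent of the chain, such that each step either stays on one segment or stays in the $\tau_M$-ball around one vertex. For large $M$, the balls visited by the chain form a walk in $G$. This walk contains an $s$–$t$ path $Q$, and the chain crosses each segment of $Q$ from one ball to the other.

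A step on the segment $e$ has length at least $L_e/M_e$. Therefore, steps covering a fraction $\xi$ of this segment have total energy at least $\xi ML_e^2/M_e=\xi\ell_e-o(1)$. It follows that the chain has energy at least $\ell(Q)-o(1)$. If it also visits the middle third of a segment outside $Q$, its energy is at least $\ell(Q)+\frac13-o(1)$.

Since shortest paths in $G$ are unique, for large $M$ every chain of minimal energy has $Q=P_{st}$ and visits no middle third outside $P_{st}$.

As before, choose an edge $e=uv$ of $G$ that lies on no $P_{st}$ with $st\in H$. Every stored plan matches the points in the middle third of $e$ only with themselves, and so does every $H$-based plan. The chains of an $H$-based plan in $\Pi(\mu^u,\mu^v)$ therefore avoid this middle third. For each of them, either the energy exceeds $2k+1$, or the path $Q$ avoids $e$ and thus has at least $2k+1$ edges. In both cases, the energy is at least $2k+1-o(1)$. The minimal energy is at most $1+\eta$, so the relative cost exceeds $\rho$ for large $M$. ∎
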